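# A One-Step Proof of Global Asymptotic Stability for Sequential Gradient Descent with Rank-Deficient Quadratic Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Bruce and Bernstein showed that, under a weak persistency condition, the common minimizer of a sequence of possibly rank-deficient quadratic costs is a globally asymptotically stable equilibrium of gradient descent. This paper derives their theorem from one chain of matrix inequalities concerning a single step. If $P$ is the state-transition matrix, then, after each step, $I-PP^{\mathrm T}$ dominates both the current scaled Hessian and half of its own previous value. The proof needs no fixed-point theory, no compactness, and no estimate of how far the iterates drift, and it gives an explicit contraction factor. Least squares costs and two examples are also treated.**

## I. Introduction and Problem Statement

### A. Background on Gradient-Based Identification

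In online identification, one measurement usually constrains only some directions in parameter space. Convergence of a gradient estimator must then be deduced from excitation accumulated over several steps. Bruce and Bernstein [1, Theorem 1] state a result of this kind for general quadratic costs. Related results are classical in adaptive estimation [2–4], subspace correction [5], and the theory of products of projections [6, 7].

The common difficulty is that the hypothesis concerns a *sum* of noncommuting matrices, whereas the error is propagated by a *product*. The contribution of this paper is a shorter passage from one to the other.

Sections I-B and I-C give the notation and the problem, and Section I-D compares the argument with earlier ones. The complete proof consists of Lemma 1 in Section II and the proof of Theorem 1 in Section III. Section IV covers least squares costs, and Section V gives examples.

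### B. Notation and Terminology

Let $\mathbb N_0\triangleq\{0,1,2,\dots\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. Such inequalities are preserved by addition and by congruence $X\mapsto CXC^{\mathrm T}$. If $0\le X\le I$, then $X^2\le X$ and $\|X\|\le1$.

An equilibrium is *globally asymptotically stable* (GAS) if it is Lyapunov stable and every solution converges to it.

### C. Sequential-Cost Gradient Descent

Consider the iteration

$$x_{k+1}=x_k-\mu_k\nabla J_k(x_k),\qquad x_0\in\mathbb R^n, \tag{1}$$

under the following assumptions.

**A1.** *Each cost has the form $J_k(x)=\frac12x^{\mathrm T}A_kx+b_k^{\mathrm T}x+c_k$, with $A_k\ge0$.*

**A2.** *Some $x^*\in\mathbb R^n$ minimizes every $J_k$.*

Both follow from the four standing assumptions of [1]. Uniqueness of $x^*$ need not be assumed.

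**P1.** *Under **A1**, **A2**, and the step-size and persistency conditions of [1], prove from first principles that $x^*$ is GAS.*

### D. Relationship with Earlier Proofs

The proof in [1] uses three fixed-point propositions and three lemmas. Its central step, [1, Lemma 3], says that the products over windows are eventually uniform contractions. The printed proof of that lemma uses $\mu Av=(1-\|I-\mu A\|)v$ for a leading eigenvector $v$ of $A$, which fails for $\mu A=\operatorname{diag}(1,0)$. The lemma itself is true and follows from Lemma 1 below.

Three shorter routes are available from standard methods.

*i) Drift estimates* (cf. [2, 4, 5]). One telescopes the decrease of the squared error over a window. One then bounds the drift of the iterates within the window, replaces the moving error by a fixed vector, and controls the resulting double sum by the Cauchy–Schwarz inequality. A particularly short version, for orthogonal projections, is due to Anshu, Arad, and Vidick [7, Lemma 2].

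*ii) Vanishing increments* (cf. [3, Ch. 3]). The same telescoping shows that the increments are square summable. The drift within a window therefore tends to zero, and the replacement by a fixed vector is made in the limit.

*iii) Compactness* (cf. the paracontraction arguments in [8]). An analysis of the equality case shows that the product over each exciting window has norm below one. Continuity and compactness of the set of admissible windows then make the bound uniform.

The proof below removes the drift and replacement steps of *i)* and *ii)* without substituting the compactness argument of *iii)*. It compares only consecutive matrices and then sums a geometric progression. Unlike *ii)* and *iii)*, it also produces an explicit contraction factor.

The ingredients are not new. The matrix $I-PP^{\mathrm T}$ is the usual defect of a contraction; see [9] for telescoping identities involving it. The parallelogram inequality (4) below is, for projections, the two-term case of Hayashi's pinching inequality; see [10]. Bounds of the form (2), with better constants, follow from route *i)*. What appears to be new is the observation that *one step cannot reduce the defect by more than half*, together with its use in place of the drift analysis.

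## II. Products of Contractions

*Lemma 1:* For $j=1,\dots,m$, let $0\le B_j\le I$. Then

$$\|(I-B_m)\cdots(I-B_1)\|^2\le1-2^{-m}\lambda_{\min}(B_1+\dots+B_m). \tag{2}$$

*Proof.* Define $T_j\triangleq I-B_j$, $P_j\triangleq T_j\cdots T_1$, and $D_j\triangleq I-P_jP_j^{\mathrm T}$, with $P_0\triangleq I$. Since $\|P_j\|\le1$, we have $0\le D_j\le I$. For $j\ge1$,

$$\begin{aligned}
D_j&=I-T_j^2+T_jD_{j-1}T_j\\
&\ge B_j+T_jD_{j-1}T_j\\
&\ge B_jD_{j-1}B_j+T_jD_{j-1}T_j\ \ge\ \tfrac12D_{j-1}.
\end{aligned} \tag{3}$$

The first inequality uses $T_j^2\le T_j$, and the second uses $B_jD_{j-1}B_j\le B_j^2\le B_j$. The third is the parallelogram law: dropping subscripts and using $B+T=I$,

$$2(BDB+TDT)=D+(B-T)D(B-T)\ge D. \tag{4}$$

By (3), $B_j\le D_j$ and $D_{j-1}\le2D_j$. Hence $B_j\le2^{m-j}D_m$, and summing gives $B_1+\dots+B_m\le2^m(I-P_mP_m^{\mathrm T})$. Since $\|P_m\|^2=\lambda_{\max}(P_mP_m^{\mathrm T})$, (2) follows. □

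## III. Global Asymptotic Stability

The persistency condition of [1, Definition 2] is the following.

*Definition 1:* A sequence $(S_k)$ of positive-semidefinite matrices is *weakly ultimately positive* if $\mathbb N_0$ can be partitioned into intervals $U_0,U_1,\dots$ such that

$$\sup_k|U_k|<\infty,\qquad \liminf_{k\to\infty}\lambda_{\min}\Big(\sum_{j\in U_k}S_j\Big)>0.$$

The next result is [1, Theorem 1], and its proof answers **P1**.

*Theorem 1:* Assume **A1** and **A2**. Suppose that $\mu_k\ge0$ and $\mu_k\lambda_{\max}(A_k)\le1$ for all $k$, and that $(\mu_kA_k)$ is weakly ultimately positive. Then $x^*$ is a GAS equilibrium of (1).

*Proof.* Define $B_k\triangleq\mu_kA_k$ and $e_k\triangleq x_k-x^*$. Since $\nabla J_k(x^*)=0$, (1) becomes

$$e_{k+1}=(I-B_k)e_k,\qquad 0\le B_k\le I.$$

Thus $\|e_k\|$ is nonincreasing, and $x^*$ is a Lyapunov stable equilibrium.

By Definition 1, there exist $M$ and $\alpha>0$ such that infinitely many disjoint intervals $U$ satisfy $|U|\le M$ and $\sum_{j\in U}B_j\ge\alpha I$. For each of them, Lemma 1 gives

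$$\|e_{1+\max U}\|^2\le(1-2^{-M}\alpha)\,\|e_{\min U}\|^2.$$

Therefore $e_k\to0$. □

Although Theorem 1 does not require it, weighting (4) replaces $2^{-m}$ in (2) by $m^{-2}$, the order obtained from drift estimates. In the notation of Lemma 1, let $S_j\triangleq B_1+\dots+B_j\le jI$. By (3), $S_1\le D_1$. Suppose that $S_j\le j^2D_j$, and write $B=B_{j+1}$ and $T=T_{j+1}$. Expanding $(T-jB)S_j(T-jB)\ge0$ gives the first inequality in

$$\begin{aligned}
S_{j+1}&\le(1+\tfrac1j)\,TS_jT+(1+j)\,BS_jB+B\\
&\le(j^2+j)\,TD_jT+(j^2+j+1)B\ \le\ (j+1)^2D_{j+1},
\end{aligned}$$

and (3) gives the last. By induction, $S_m\le m^2D_m$.

## IV. Least Squares Costs

The specialization in [1, Theorem 2] follows directly.

*Theorem 2:* For all $k\in\mathbb N_0$, let $\phi_k\in\mathbb R^{p\times n}$, $y_k=\phi_kx^*$, $0\le\ell_k\le k$, and

$$J_k(x)=\frac12\sum_{i=0}^{\ell_k}(y_{k-i}-\phi_{k-i}x)^{\mathrm T}W_{k,i}(y_{k-i}-\phi_{k-i}x),$$

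where every $W_{k,i}\ge\xi I$ for a fixed $\xi>0$. Let $A_k$ be the Hessian of $J_k$. Suppose that $(\phi_k^{\mathrm T}\phi_k)$ is weakly ultimately positive, that $\mu_k\ge0$ and $\mu_k\lambda_{\max}(A_k)\le1$ for all $k$, and that $\liminf_{k\to\infty}\mu_k>0$. Then $x^*$ is a GAS equilibrium of (1).

*Proof.* Assumptions **A1** and **A2** hold with $A_k=\sum_{i=0}^{\ell_k}\phi_{k-i}^{\mathrm T}W_{k,i}\phi_{k-i}\ge\xi\phi_k^{\mathrm T}\phi_k$. Hence there exists $c>0$ such that $\mu_kA_k\ge c\,\phi_k^{\mathrm T}\phi_k$ for all large $k$. Thus $(\mu_kA_k)$ is weakly ultimately positive, and Theorem 1 applies. □

## V. Examples

The first example shows that the defect need not be monotone and that the factor $\frac12$ in (3) is the best possible.

**Example 1.** Let $c=\cos\theta$ and $s=\sin\theta$, where $0<\theta<\pi/2$. Let $B_1=[c\ \ s]^{\mathrm T}[c\ \ s]$ and $B_2=\operatorname{diag}(1,0)$. Then $D_1=B_1$ and $D_2=\operatorname{diag}(1,s^2)$. For $z=[s\ \ 1]^{\mathrm T}$,

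$$\frac{z^{\mathrm T}D_2z}{z^{\mathrm T}D_1z}=\frac{2}{(1+c)^2},$$

which tends to $\frac12$ as $\theta\to0$. ◇

The second example uses the familiar construction of slowly rotating projections (cf. [7, Sec. III]). It shows that the bound on $|U_k|$ cannot be dropped from Theorem 1.

**Example 2.** Let $\theta_k=\sum_{i=1}^k1/i$, $w_k=[\cos\theta_k\ \ \sin\theta_k]^{\mathrm T}$, $A_k=I-w_kw_k^{\mathrm T}$, $J_k(x)=\frac12x^{\mathrm T}A_kx$, and $\mu_k=1$. Since $\theta_k\to\infty$ with increments at most $1$, we can partition $\mathbb N_0$ into finite intervals whose first and last angles differ by some $\delta\in[1,2]$. On each interval, the first and last terms alone give

$$\sum_jA_j\ge(1-|\cos\delta|)I\ge(1-\cos1)I.$$

However, $x_0=w_0$ yields $\|x_{k+1}\|=\prod_{i=1}^k\cos(1/i)$, which has a positive limit. Thus $x^*=0$ is not GAS. ◇

## VI. Conclusion

The stability theorem of Bruce and Bernstein was proved at full strength from the one-step inequality (3). After each step the defect dominates the current scaled Hessian, and each later step retains at least half of the defect. Every exciting window of bounded length therefore contracts the error by a fixed, explicit factor.
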